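# Choosing the Number of Moments by Covariate Balance: Inefficiency and Exact Worst-Case Coverage in Models for Nonignorable Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Linton and Zhang (2018) estimate a model for nonignorable missing data by GMM. Their estimator is efficient when the number of moments $K$ diverges, and they choose $K$ by minimizing a Kolmogorov–Smirnov measure of covariate imbalance. We ask whether that choice diverges. For continuous covariates, under regularity and relevance conditions, it does not. Even when no finite $K$ is efficient and the search range expands, the selected $K$ is bounded in probability and the efficiency bound is missed. We also show that, in a family of logistic designs, redundant covariates can make the balancing rule imitate any sign-symmetric, almost everywhere continuous rule based on the differences between the candidate estimates. Consequently, when the number of covariates is unrestricted, the worst-case asymptotic coverage of the nominal $1-\alpha$ Wald interval is exactly $(1-\alpha)^m$ with $m$ candidates. It is zero with an expanding range. A diverging lower limit on $K$ restores both efficiency and coverage.

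## 1 Introduction

When the probability of response depends on the missing outcome, a population mean can be identified from a parametric response model and a nonresponse instrument (Wang, Shao and Kim, 2014). Morikawa and Kim (2021) derive the semiparametric efficiency bound for this problem. Ai, Linton and Zhang (2018), hereafter ALZ, attain it by GMM with $K$ series moments, where $K$ is a deterministic sequence tending to infinity.

In their simulations, ALZ choose the $K$ for which the reweighted respondents best reproduce the covariate distributions of the full sample. They mostly obtain $K=2$ in small samples and $K=3$ in larger ones, and interpret this as the slow growth that their theory requires. The rule itself is not analyzed.

Tuning by balance is common in propensity score analysis; see McCaffrey, Ridgeway and Morral (2004). Griffin et al. (2017) report favorable evidence, while Parast et al. (2017) note that it can produce highly variable weights. For a finite list of matching models, Zhao and Yang (2021) remark that ordinary balance measures need not find an efficient model, and they prove selection consistency for an outcome-adjusted measure. We know of no result on whether balance sends the dimension of a sieve to infinity.

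Three other lines of work are close to ours.

- Shibata (1976) and Woodroofe (1982) obtain nondegenerate limits for selected model orders from the fluctuation theory of random walks. There the order stays bounded because the true order is finite.
- Kabaila and Leeb (2006) study undercoverage caused by selecting slightly misspecified models. Here every candidate is correctly specified.
- Berk et al. (2013) and Andrews, Chen and Tecchio (2025) quantify what an analyst can achieve by deliberately searching for significance. The balancing rule never looks at the estimate of the target parameter.

Our first main result is that the selected $K$ is bounded in probability although no finite $K$ is efficient (Theorem 2). It requires continuous covariates and a marginal relevance condition. The efficient estimator is almost surely not a stationary point of the limiting imbalance. The inefficient estimators fluctuate around it, so one of them always balances better. Theorem 3 gives the resulting limit law. Theorem 4 exhibits one-covariate designs in which the rule recovers a vanishing fraction of the available efficiency gain.

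Our second main result describes which selection rules balance can produce. In a family of logistic designs, appending redundant covariates can approximate any sign-symmetric rule based on the contrasts between estimates (Theorem 5). The worst-case coverage after balancing therefore equals the worst-case coverage after deliberately choosing an interval that misses. The asymptotic variance can approach $1.83$ times that of the least efficient candidate, and this constant is sharp (Theorem 6).

Section 2 sets out the model and Section 3 the general theory. Section 4 treats logistic designs, Section 5 gives the sharp bounds, and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2 Basic Framework and Estimation

Let $Z=(X^\top,Y)^\top$ with $X\in[0,1]^r$, and let $T=1$ indicate that $Y$ is observed. We maintain the following throughout.

**Assumption 2.1.** The $N$ observations are i.i.d., and $\mathbb P(T=1\mid Z)=\pi(Z;\gamma_0)$ for a known function $\pi$ and an unknown $\gamma_0\in\Gamma\subset\mathbb R^p$. The target is $\theta_0=\mathbb E U$, where $U=U(Z)$ is a known function with $0<\operatorname{Var}U<\infty$.

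Write $\mathbb P_N$ for the sample mean and $\mathbb G_N=\sqrt N(\mathbb P_N-\mathbb E)$. Put $\rho(\gamma)=1-T/\pi(Z;\gamma)$. An omitted parameter argument means the true value. Given basis functions $u_K(X)\in\mathbb R^K$, the estimator $(\hat\gamma_K,\hat\theta_K)\in\Gamma\times\mathbb R$ is two-step GMM for

$$\mathbb E[\rho(\gamma)u_K(X)]=0,\qquad \mathbb E[\theta-TU/\pi(Z;\gamma)]=0 .$$

As in ALZ, the first-step weight is the inverse of $\operatorname{diag}(\mathbb P_Nu_Ku_K^\top,1)$. Let $\hat V_K$ be the $\theta$-entry of the usual GMM covariance estimate, computed from the Jacobian of the sample moments. With $z$ the $1-\alpha/2$ normal quantile, the Wald interval is $\mathrm{CI}_K=\hat\theta_K\pm z(\hat V_K/N)^{1/2}$.

Fix $K_0\ge p$ and put $1_{jx}=1\{X_j\le x\}$. The balancing rule is

$$\hat K\in\arg\min_{K_0\le K\le\bar K}\hat D_K,\qquad \hat D_K=\sum_{j=1}^r\sup_x\big|\mathbb P_N\,\rho(\hat\gamma_K)1_{jx}\big| .$$

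To describe its limit, define

$$\sigma^2=\mathbb E[\rho^2\mid X],\quad d=\mathbb E[\nabla_\gamma\pi/\pi\mid X],\quad q=d/\sigma^2,\quad R=\mathbb E[\rho^2U\mid X]/\sigma^2 .$$

Let $\mathcal H$ be the Hilbert space of functions of $X$ with inner product $\langle f,h\rangle=\mathbb E[\sigma^2fh]$. Write $f_K$ for the projection of $f$ on the span of $u_K$, with $f_\infty=f$. For $K_0\le K\le\infty$ set

$$J_K=\langle q_K,q_K^\top\rangle,\qquad a_K=J_K^{-1}q_K,$$

$$\kappa_K=\mathbb E[U\nabla_\gamma\pi/\pi]-\langle R_K,q\rangle,\qquad c_K=\kappa_K^\top a_K-R+R_K .$$

The variable $\psi=U-\theta_0-\rho(U-R)$ is uncorrelated with $\rho f$ for every $f\in\mathcal H$. The asymptotic variance of $\hat\theta_K$ is $V_K=\mathbb E\psi^2+\|c_K\|^2$, and $V_\infty$ is the efficiency bound. We call an estimator $\tilde\theta$ *efficient* if

$$\sqrt N(\tilde\theta-\theta_0)=\mathbb G_N(\psi+\rho c_\infty)+o_p(1).$$

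Let $W$ be the centered Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$, and let $\Theta^\circ\sim N(0,\mathbb E\psi^2)$ be independent of it. With $b_j(x)=\langle q,1_{jx}\rangle$, define

$$\Lambda_K=-W(a_K),\qquad \Theta_K=\Theta^\circ+W(c_K),\qquad \Delta_K=\Theta_K-\Theta_\infty,$$

$$\varphi(\lambda)=\sum_{j=1}^r\sup_x\big|W(1_{jx})+b_j(x)^\top\lambda\big|,\qquad D_K=\varphi(\Lambda_K).$$

We will see that $\Lambda_K$, $\Theta_K$ and $D_K$ are the limits of $\sqrt N(\hat\gamma_K-\gamma_0)$, $\sqrt N(\hat\theta_K-\theta_0)$ and $\sqrt N\hat D_K$.

## 3 Asymptotic Theory

Assumptions 1–4 in the Appendix are regularity conditions. They allow $\bar K$ to be fixed, or to diverge with $\bar K^3\log\bar K=o(N)$. Assumption 5 requires a continuous $q$ and a covariate density bounded above and away from zero. Assumption 6 requires every direction of $\gamma$ to affect the weighted distribution of some single covariate almost everywhere.

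We first record what any selection rule must do to be efficient.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\bar K\to\infty$, and $V_K>V_\infty$ for all finite $K$. For any data-dependent $\tilde K\in\{K_0,\dots,\bar K\}$, the estimator $\hat\theta_{\tilde K}$ is efficient if and only if $\tilde K\to\infty$ in probability. In that case $\mathbb P(\theta_0\in\mathrm{CI}_{\tilde K})\to1-\alpha$.*

The balancing rule fails this requirement. The condition $J_K\ne J_\infty$ below says that $K$ moments are not efficient for $\gamma_0$.

**Theorem 2.** *Suppose that Assumptions 1–6 hold, $\bar K\to\infty$, and $J_K\ne J_\infty$ for all finite $K$. Then*

$$\hat K=O_p(1).$$

*If also $V_K>V_\infty$ for all finite $K$, then $\hat\theta_{\hat K}$ is not efficient.*

When no moment is redundant for $\gamma_0$, the limit law can be identified. Let $\mathcal K=\{K_0,\dots,\bar K\}$ if $\bar K$ is fixed, and $\mathcal K=\{K_0,K_0+1,\dots\}$ otherwise. Let $\mathsf G=0.9159\ldots$ be Catalan's constant.

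**Theorem 3.** *Suppose that Assumptions 1–6 hold and that the matrices $J_K$, $K\in\mathcal K$, are distinct. Then $D_K$ almost surely has a unique minimizer $K^*\in\mathcal K$, and*

$$\big(\hat K,\ \sqrt N(\hat\theta_{\hat K}-\theta_0),\ \hat V_{\hat K}\big)\to\big(K^*,\ \Theta_\infty+\Delta_{K^*},\ V_{K^*}\big)\quad\text{in distribution.}$$

*The pair $(K^*,\Delta_{K^*})$ is independent of $\Theta_\infty\sim N(0,V_\infty)$. The limit of the estimator has mean zero and variance*

$$V_*=V_\infty+\mathbb E\Delta_{K^*}^2\le V_\infty+2\mathsf G\,(V_{K_0}-V_\infty). \tag{1}$$

## 4 Selection of $K$ in Logistic Designs

By a *logistic design* we mean the following.

- The outcome satisfies $Y\in\{-1,1\}$, $\mathbb EY=0$ and $\operatorname{Cov}(Y,X_1)\neq0$, and $U=Y$.
- The response model is $\pi=\{1+\exp(\gamma_1+\gamma_2Y)\}^{-1}$, with $\Gamma=[-1,1]^2$ and $\gamma_0=0$.
- The basis is the power series ordered by degree, starting with $1,X_1,\dots,X_r$, and $K_0=2$.

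This response model is the one in Scenarios I–III of ALZ. Write $\mu=\mathbb E[Y\mid X]$. Section 7.5 shows that $V_K=\|\mu_K\|^{-2}$.

**One covariate.** Let $X$ be uniform on $[0,1]$, and let $e_k$ be the orthonormal Legendre polynomials.

**Theorem 4.** *Consider logistic designs with $\mu^{(n)}=\sum_{k\ge1}\omega_{nk}e_k$, each satisfying the conditions of Theorem 3 with $\bar K\to\infty$. Suppose that $\omega_{n1}=\omega_1\ne0$ is fixed and that*

$$\tau_n^2:=\sum_{k\ge2}\omega_{nk}^2\to0,\qquad \max_{k\ge2}|\omega_{nk}|/\tau_n\to0 .$$

*Then, as $n\to\infty$,*

$$\frac{V_*-V_\infty}{V_2-V_\infty}\to1,\qquad \frac{V_{K^*}-V_\infty}{V_2-V_\infty}\to\text{the arcsine law on }[0,1]\text{ in distribution.}$$

An example is $\omega_1=1/4$ and $\omega_{nk}=n^{-4}e^{-k/n}$ for $k\ge2$ and large $n$. In these nearly linear designs, the reported variance suggests that on average half of the efficiency gap has been closed. The fraction actually closed tends to zero.

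**Many covariates.** Let $m\ge2$, and let $S=(X_1,\dots,X_m)$ have independent uniform coordinates. Now write $e_k=\sqrt{12}(X_k-\frac12)$ and $e=(e_1,\dots,e_m)^\top$. A *linear design* is a logistic design with $\mu=\omega^\top e$, where every $\omega_k\ne0$ and $\sum_k|\omega_k|\le1/4$.

An *extension* of a linear design appends finitely many covariates that are independent of $(Y,T)$ given $S$. We require the joint density to remain bounded above and away from zero. The appended covariates carry no further information about the outcome or the response, and they change none of the estimates $\hat\theta_2,\dots,\hat\theta_{m+1}$.

Put $\hat\Delta=\big(\sqrt N(\hat\theta_K-\hat\theta_{m+1})\big)_{K=2}^m$.

**Theorem 5.** *Fix a linear design and let $\bar K=m+1$. Let $k:\mathbb R^{m-1}\to\{2,\dots,m+1\}$ be Borel and continuous almost everywhere, with $k(-y)=k(y)$. For every $\epsilon>0$ there is an extension in which*

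$$\lim_{N\to\infty}\mathbb P\{\hat K=k(\hat\Delta)\}\ge1-\epsilon .$$

The symmetry condition cannot be dropped. Replacing $W$ by $-W$ reverses every $\Delta_K$ and preserves every $D_K$.

## 5 Variance and Coverage

Theorem 5 reduces worst-case questions about balance to questions about an arbitrary symmetric selector. These can be answered exactly.

**Theorem 6.**

*(a) Under Assumptions 1–3 with $\bar K$ fixed, every data-dependent $\tilde K\in\{K_0,\dots,\bar K\}$ satisfies*

$$\liminf_{N\to\infty}\mathbb P(\theta_0\in\mathrm{CI}_{\tilde K})\ge(1-\alpha)^{\bar K-K_0+1}.$$

*(b) This bound is sharp for the balancing rule. For $m\ge2$ and $\bar K=m+1$, the infimum over extensions of linear designs with $m$ original covariates is*

$$\inf\ \lim_{N\to\infty}\mathbb P(\theta_0\in\mathrm{CI}_{\hat K})=(1-\alpha)^{m}.$$

*If instead $\bar K\to\infty$ as in Assumption 4, the infimum over all extensions of linear designs is zero.*

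*(c) The constant in (1) is sharp. Over all $m\geq2$ and all extensions of linear designs, with $\bar K=m+1$,*

$$\sup V_*/V_2=2\mathsf G=1.83\ldots$$

ALZ use the ceilings $\bar K=7$ and $\bar K=10$. For a nominal 95% interval, the corresponding worst cases are 73.5% and 63.0%. By part (c), balancing can also be much less precise than always using the just-identified estimator.

## 6 Discussion

Our results concern the selection rule. They do not contradict the efficiency theorem of ALZ for deterministic $K$. By Theorem 1, restricting the search to $K\ge\underline K_N$ repairs the procedure, for any $\underline K_N\le\bar K$ that tends to infinity. By Theorem 2, no fixed lower limit does so.

The designs behind Theorem 6 are extreme. They use many covariates and early moments that are much less informative than later ones, and their true response slope is zero. The theorem shows that no better guarantee follows from the regularity conditions, but it does not describe typical coverage. We have not determined the worst case for a fixed number of covariates.

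## 7 Appendix

### 7.1 Assumptions

**Assumption 1.** The set $\Gamma$ is compact and convex, with $\gamma_0$ in its interior. The function $\pi$ is bounded away from $0$ and $1$. It is twice continuously differentiable in $\gamma$, with uniformly bounded derivatives.

**Assumption 2.** The only zero of $\gamma\mapsto\mathbb E[\rho(\gamma)u_{K_0}]$ in $\Gamma$ is $\gamma_0$, and $J_{K_0}$ is nonsingular.

**Assumption 3.** The vector $u_K$ lists the first $K$ terms of a sequence of continuous functions that is linearly independent and has dense span in $\mathcal H$. After orthonormalization, $\sup_x|u_K(x)|\le CK$. For some $\beta>0$, $\|q-q_K\|+\|R-R_K\|=O(K^{-\beta})$.

**Assumption 4.** Either $\bar K$ is fixed, or $\bar K\to\infty$ and $\bar K^3\log\bar K/N\to0$.

**Assumption 5.** $X$ has a density bounded above and away from zero on $[0,1]^r$, and $q$ is continuous.

**Assumption 6.** For every nonzero $\lambda\in\mathbb R^p$ there is a $j$ such that $\mathbb E[\lambda^\top d\mid X_j]\ne0$ almost surely.

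Power series satisfy Assumption 3 when the density is as in Assumption 5 and $q,R$ are Hölder continuous; see Newey (1997). Assumption 4 is stronger than the rate in ALZ by a logarithm. With one covariate and a logistic response model that is linear in $Y$, Assumption 6 says that $\mathbb E[Y\mid X,T=0]$ has no atoms.

### 7.2 Expansion uniformly in $K$

For a deterministic sequence $K$, expansions of the following kind are due to Donald, Imbens and Newey (2003) and ALZ. We need them simultaneously over all candidates.

**Lemma 1.** *Under Assumptions 1–4:*

*(a) Uniformly over $K_0\le K\le\bar K$, we have $\hat V_K=V_K+o_p(1)$ and*

$$\sqrt N(\hat\gamma_K-\gamma_0)=-\mathbb G_N(\rho a_K)+o_p(1),\qquad \sqrt N(\hat\theta_K-\theta_0)=\mathbb G_N(\psi+\rho c_K)+o_p(1).$$

*(b) As $M\to\infty$, $\sup_{K\ge M}|\mathbb G_N\{\rho(a_K-a_\infty)\}|\to0$ in $L^2$, uniformly in $N$. The same holds with $c$ in place of $a$, and with $W$ in place of $\mathbb G_N(\rho\,\cdot)$.*

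*(c) Extend the sequence $(\sqrt N(\hat\theta_K-\theta_0),\hat V_K,\sqrt N\hat D_K)$ as a constant beyond $\bar K$. It converges in distribution to $(\Theta_K,V_K,D_K)_{K\in\mathcal K}$ in the supremum norm.*

*Proof.* The estimators are invariant under nonsingular linear transformations of $u_K$, so take the basis orthonormal in $\mathcal H$. Put

$$\varepsilon_N=(\bar K/N)^{1/2},\qquad \delta_N=\bar K\{\log(2\bar K)/N\}^{1/2}.$$

Then $\varepsilon_N=O(\delta_N)$ and $\sqrt N\varepsilon_N\delta_N\to0$. Define

$$\hat M_K(\gamma)=\mathbb P_N\rho(\gamma)u_K,\qquad \hat B_K=\nabla_\gamma\hat M_K,\qquad \hat\Omega_K(\gamma)=\mathbb P_N\rho(\gamma)^2u_Ku_K^\top,$$

$$\hat L_K(\gamma,\theta)=\mathbb P_N\big[\rho(\gamma)u_K\{\theta-TU/\pi(Z;\gamma)\}\big].$$

At the true parameter their means are $0$, $B_K=\langle u_K,q^\top\rangle$, $I$ and $L_K=\langle u_K,R\rangle$. The norms of $B_K$ and $L_K$ are bounded in $K$.

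Second moment bounds and the matrix Bernstein inequality (Tropp, 2012) give, at the true parameter and in operator norm,

$$\|\hat M_K\|+\|\hat B_K-B_K\|=O_p(\varepsilon_N),$$

$$\|(\mathbb P_N-\mathbb E)u_Ku_K^\top\|+\|\hat\Omega_K-I\|+\|\hat L_K-L_K\|=O_p(\delta_N).$$

It suffices to check these at $K=\bar K$, because smaller $K$ correspond to submatrices. These bounds, and all those below, are therefore uniform in $K$.

For any $f$ we have $|\mathbb P_Nfu_K|^2\le\|\mathbb P_Nu_Ku_K^\top\|\,\mathbb P_Nf^2$. Together with Assumption 1, this shows that $\hat M_K,\hat B_K,\hat\Omega_K,\hat L_K$ are Lipschitz in the parameters, for bounded $\theta$, with a common $O_p(1)$ constant.

The first-step estimator $\check\gamma_K$ minimizes a quadratic form in $\hat M_K$. With probability tending to one, the eigenvalues of this form lie in a fixed compact subset of $(0,\infty)$. Hence

$$|\hat M_{K_0}(\check\gamma_K)|\le|\hat M_K(\check\gamma_K)|\le C|\hat M_K(\gamma_0)|=O_p(\varepsilon_N).$$

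By Assumption 2 and compactness, $|\mathbb E\rho(\gamma)u_{K_0}|\ge c|\gamma-\gamma_0|$ on $\Gamma$. Also $\hat M_{K_0}$ converges uniformly at rate $N^{-1/2}$. Thus $\check\gamma_K-\gamma_0=O_p(\varepsilon_N)$, and the same rate holds for $\check\theta_K=\mathbb P_N[TU/\pi(Z;\check\gamma_K)]$.

Let $\check\Omega_K,\check L_K$ denote evaluation at the first-step estimates. Profiling out $\theta$ shows that $\hat\gamma_K$ minimizes $\hat M_K^\top\check\Omega_K^{-1}\hat M_K$, and that

$$\hat\theta_K=\mathbb P_N[TU/\pi(Z;\hat\gamma_K)]+\check L_K^\top\check\Omega_K^{-1}\hat M_K(\hat\gamma_K). \tag{2}$$

The preceding argument gives $|\hat\gamma_K-\gamma_0|+|\hat M_K(\hat\gamma_K)|=O_p(\varepsilon_N)$. The first-order condition and Taylor's formula then give

$$B_K^\top\hat M_K(\hat\gamma_K)=O_p(\delta_N\varepsilon_N),\qquad \hat M_K(\hat\gamma_K)=\hat M_K(\gamma_0)+B_K(\hat\gamma_K-\gamma_0)+O_p(\varepsilon_N^2).$$

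Since $B_K^\top u_K=q_K$ and $B_K^\top B_K=J_K\ge J_{K_0}$, the expansion of $\hat\gamma_K$ follows. Substituting it in (2) gives the expansion of $\hat\theta_K$, because $TU/\pi-\theta_0=\psi-\rho R$ and $L_K^\top u_K=R_K$.

By block inversion, $\hat V_K$ is the sample version of

$$\mathbb E(\theta_0-TU/\pi)^2-L_K^\top\Omega_K^{-1}L_K+\kappa_K^\top(B_K^\top\Omega_K^{-1}B_K)^{-1}\kappa_K,$$

where $\Omega_K=I$ and $\kappa_K=\mathbb E[U\nabla_\gamma\pi/\pi]-B_K^\top\Omega_K^{-1}L_K$. This expression equals $V_K$, so the bounds above complete the proof of (a).

For each $N$, the coordinates of $\mathbb G_N(\rho u_K)$ are orthonormal random variables. By the Rademacher–Menshov inequality,

$$\max_{2^i\le K\le2^{i+1}}|\mathbb G_N\{\rho(q_K-q_{2^i})\}|$$

has $L^2$ norm at most $C(i+1)2^{-i\beta}$. These bounds are summable, and they hold equally for $R$ and for $W$. As $J_K\to J_\infty$ and $\kappa_K\to\kappa_\infty$, (b) follows.

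Finally, the classes $\{\rho1_{jx}\}$ and $\{\nabla_\gamma\rho\,1_{jx}\}$ are Donsker. Uniformly in $j$, $x$ and $K$, therefore,

$$\sqrt N\,\mathbb P_N\rho(\hat\gamma_K)1_{jx}=\mathbb G_N(\rho1_{jx})+b_j(x)^\top\sqrt N(\hat\gamma_K-\gamma_0)+O_p(\sqrt N\varepsilon_N^2).$$

This gives joint convergence for any finite set of values of $K$. Part (b) controls the remaining values, which proves (c). ∎

### 7.3 The Gaussian limit

Write $G_{jK}(x)=W(1_{jx}-b_j(x)^\top a_K)$, so that $D_K=\sum_j\|G_{jK}\|_\infty$. The next lemma is the orthogonality principle of Hausman (1978).

**Lemma 2.** *The family $(\Delta_K,D_K)_K$ is independent of $\Theta_\infty$. The sequence $(\Delta_K)$ has the law of a standard Brownian motion observed at the times $V_K-V_\infty$.*

*Proof.* For all $K$ we have $\langle a_K,q^\top\rangle=I$ and $\langle c_K,q\rangle=\kappa_\infty$. So $1_{jx}-b_j(x)^\top a_K$ and $c_K-c_\infty$ are orthogonal to $q$. Since $\Theta_\infty$ is a function of $(\Theta^\circ,W(q))$, independence follows.

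For $K\le K'\le\infty$, the difference $c_K-c_{K'}$ lies in the closed span of $u_{K'}$ and is orthogonal to $q$. It is therefore orthogonal to $a_{K'}$ and to $R-R_{K'}$, and hence to $c_{K'}$. Thus $\operatorname{Cov}(\Theta_K,\Theta_{K'})=V_{K'}$, and $\operatorname{Cov}(\Delta_K,\Delta_{K'})=V_{K'}-V_\infty$. ∎

We use the following observation twice.

$(*)$ *Let $s_j,s_j'\in\{-1,1\}$ and $x_j,x_j'\in(0,1)$. If $\sum_j(s_j1_{jx_j}-s_j'1_{jx_j'})$ agrees almost everywhere on the cube with a continuous function, then $(s_j,x_j)=(s_j',x_j')$ for all $j$.*

Indeed, the continuous function is integer valued and vanishes near $(1,\dots,1)$, so it is zero. Taking all coordinates but one close to $1$ then shows that each summand is zero.

**Lemma 3.** *Let Assumptions 1–3, 5 and 6 hold, and fix $K_0\le K\le\infty$. Almost surely, each $|G_{jK}|$ has a unique maximizer $x_j\in(0,1)$. With $s_j=\operatorname{sgn}G_{jK}(x_j)$, the function $\varphi$ is differentiable at $\Lambda_K$ with gradient $g_K=\sum_js_jb_j(x_j)$. For each fixed $\lambda\ne0$,*

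$$\mathbb P(\lambda^\top g_K=0)=0 .$$

*Proof.* We first show that, for any Lebesgue-null set $A\subset[0,1]^r$, almost surely no vector of maximizers lies in $A$.

Let $\nu_j$ be the $j$th marginal of the measure $\sigma^2\,d\mathbb P_X$. Take closed intervals $I_1,\dots,I_r$ of length at most $\delta$. For $f=(f_j)\in\bigoplus_jL^2(I_j,\nu_j)$, extended by zero, put

$$f^+=\sum_jf_j(X_j),\qquad \mathcal Lf=f^+-\langle f^+,q\rangle^\top a_K .$$

The increments of $G_{jK}$ on $I_j$ are values of $W(\mathcal Lf)$ at indicator functions.

The density of $\sigma^2\,d\mathbb P_X$ is bounded above and away from zero, and $q$ and $a_K$ are bounded. Hence $\mathcal L^*\mathcal L-I$ is an integral operator whose kernel is bounded independently of the intervals. Its Hilbert–Schmidt norm is at most $C\delta$, which is less than one for small $\delta$.

By the Feldman–Hájek theorem (Bogachev, 1998), the law of $W(\mathcal L\,\cdot)$ is then equivalent to the Gaussian law with identity covariance. Under the latter law, the $r$ increment processes are independent Brownian motions with clocks $\nu_j$. The locations of their maxima or minima are unique, independent across $j$, and absolutely continuous by the arcsine law.

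Cover $[0,1]$ by finitely many such intervals. A maximizer of $|G_{jK}|$ maximizes or minimizes $G_{jK}$ on one of them, which proves the claim about $A$. In particular, the maximizers are interior.

A continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximizer, provided its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). By $(*)$ and the continuity of $a_K$, this applies to $sG_{jK}(x)$ on $\{-1,1\}\times(0,1)$. Uniqueness follows. The supremum norm is differentiable in every direction at a function whose absolute value has a unique maximizer. Since $\varphi$ is convex, this gives differentiability and the formula for $g_K$.

By Assumption 6, for some $j$ the Lipschitz function $\lambda^\top b_j$ has a nonzero derivative almost everywhere. Its level sets are therefore null. By Fubini's theorem, $\{x:\sum_js_j\lambda^\top b_j(x_j)=0\}$ is null for each choice of signs. The claim about null sets finishes the proof. ∎

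The next lemma is the central step. It uses mixing in the sense of Rényi (1958), in the following form. Suppose that Gaussian vectors $W(h_n)$ converge in distribution and that $h_n\to0$ weakly in $\mathcal H$. Then they are asymptotically independent of any fixed random variable determined by $W$. For a function of finitely many coordinates of $W$ this follows from the covariances, and the general case follows by approximation.

**Lemma 4.** *Under Assumptions 1–3, 5 and 6, if $J_K\ne J_\infty$ for all finite $K$, then almost surely*

$$\inf_{K<\infty}D_K<D_\infty=\lim_{K\to\infty}D_K .$$

*Proof.* The equality follows from Lemma 1(b). Let

$$\Sigma_K=\operatorname{Var}(\Lambda_K-\Lambda_\infty)=J_K^{-1}-J_\infty^{-1},\qquad v_K=\operatorname{tr}\Sigma_K .$$

Then $v_K>0$ and $v_K\to0$. Pass to a subsequence along which $\Sigma_K/v_K\to\Sigma$, so that $\operatorname{tr}\Sigma=1$. The functions

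$$\frac{a_K-a_\infty}{\sqrt{v_K}}=\frac{\Sigma_Kq_K}{\sqrt{v_K}}-\frac{J_\infty^{-1}(q-q_K)}{\sqrt{v_K}}$$

have norm one. The first term on the right tends to zero in norm. The second is bounded and orthogonal to $u_K$. Hence these functions tend to zero weakly.

Let $E$ be the event that $D_K\ge D_\infty$ for all $K$. By mixing and the differentiability of $\varphi$ at $\Lambda_\infty$,

$$\big(1_E,\ (D_K-D_\infty)/\sqrt{v_K}\big)\to(1_E,\ g_\infty^\top\zeta)\quad\text{in distribution,}$$

where $\zeta\sim N(0,\Sigma)$ is independent of $W$. Thus $g_\infty^\top\zeta\ge0$ almost surely on $E$.

Apply Lemma 3 with $\lambda$ a leading eigenvector of $\Sigma$. It gives $g_\infty^\top\Sigma g_\infty>0$ almost surely. Therefore

$$0=\mathbb P(E,\ g_\infty^\top\zeta<0)=\mathbb P(E)/2 .\qquad∎$$

The last lemma of this subsection adapts the level-set argument for Gaussian functionals; see Bouleau and Hirsch (1991).

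**Lemma 5.** *Under Assumptions 1–3, 5 and 6, if $K<K'<\infty$ and $J_K\ne J_{K'}$, then $\mathbb P(D_K=D_{K'})=0$.*

*Proof.* Fix an element $h$ of an orthonormal basis of $\mathcal H$. Regard $D_K-D_{K'}$ as a function of $W(h)$, with the other coordinates held fixed. Zeros at which this function has a nonzero derivative are isolated. They are therefore countable and have probability zero.

By Lemma 3, the derivative of $D_K$ exists almost surely and equals $\langle h,\sum_js_j1_{jx_j}-g_K^\top a_K\rangle$. Let $h$ run through the basis. Almost surely on $\{D_K=D_{K'}\}$ we obtain

$$\sum_j(s_j1_{jx_j}-s_j'1_{jx_j'})=g_K^\top a_K-g_{K'}^\top a_{K'},$$

where primes refer to $K'$. By $(*)$ the signs and maximizers coincide, so $g_K=g_{K'}$. It follows that

$$0=\|g_K^\top(a_K-a_{K'})\|^2=g_K^\top(J_K^{-1}-J_{K'}^{-1})g_K .$$

The matrix is nonzero and positive semidefinite, so this event has probability zero by Lemma 3. ∎

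### 7.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* If $\tilde K\to\infty$ in probability, Lemma 1(a) and (b) give efficiency and $\hat V_{\tilde K}\to V_\infty$ in probability. The coverage statement follows.

Otherwise, for some $M$, the probability $\mathbb P(\tilde K\le M)$ stays away from zero along a subsequence. By Lemma 1(a),

$$\min_{K\le M}\big|\sqrt N(\hat\theta_K-\theta_0)-\mathbb G_N(\psi+\rho c_\infty)\big|\to\min_{K\le M}|\Delta_K|\quad\text{in distribution.}$$

The limit is almost surely positive by Lemma 2, so $\hat\theta_{\tilde K}$ is not efficient. ∎

*Proof of Theorem 2.* The set of sequences $y$ with $\min_{K\le M}y_K<\inf_{K>M}y_K$ is open in the supremum norm. Lemma 1(c) therefore gives

$$\liminf_N\mathbb P(\hat K\le M)\ge\mathbb P\Big(\min_{K\le M}D_K<\inf_{K>M}D_K\Big).$$

By Lemma 4, the right side tends to one as $M\to\infty$. The last assertion follows from Theorem 1. ∎

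*Proof of Theorem 3.* If $\mathcal K$ is infinite, the $J_K$ are distinct and increasing, so none equals $J_\infty$. Lemmas 4 and 5 show that $K^*$ exists and that $D_{K^*}<\inf_{K\ne K^*}D_K$ almost surely. For finite $\mathcal K$, Lemma 5 suffices. The minimizer is locally constant at such sequences, so Lemma 1(c) gives the convergence.

Independence follows from Lemma 2, and $\Delta_{K^*}$ is symmetric under $W\mapsto-W$. By Lemma 2 again,

$$\mathbb E\Delta_{K^*}^2\le(V_{K_0}-V_\infty)\,\mathbb E\sup_{t\le1}B(t)^2$$

for a standard Brownian motion $B$. By scaling, $\sup_{t\le1}B(t)^2$ is distributed as the reciprocal of the exit time from $[-1,1]$. That exit time has Laplace transform $1/\cosh\sqrt{2s}$. Hence

$$\mathbb E\sup_{t\le1}B(t)^2=\int_0^\infty\frac{ds}{\cosh\sqrt{2s}}=\int_0^\infty\frac{x\,dx}{\cosh x}=2\mathsf G.\qquad∎$$

### 7.5 Logistic designs and proof of Theorem 4

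In a logistic design, $\sigma^2=1$, $q=-\frac12(1,\mu)^\top$, $R=\mu$ and $\mathbb E\psi^2=2-\|\mu\|^2$. It follows that

$$J_K=\tfrac14\operatorname{diag}(1,\|\mu_K\|^2),\qquad \kappa_K=-\tfrac12(0,1-\|\mu_K\|^2)^\top,\qquad c_K=\mu_K/\|\mu_K\|^2-\mu .$$

With $t_K=W(\mu_K)/\|\mu_K\|^2$, we obtain $\Lambda_K=2(W(1),t_K)^\top$ and

$$V_K=\|\mu_K\|^{-2},\qquad \Delta_K=t_K-t_\infty,\qquad G_{jK}(x)=W(1_{jx}-\mathbb E1_{jx})-t_K\,\mathbb E[\mu1_{jx}]. \tag{3}$$

The first two moment equations reduce to $e^{\gamma_1}\cosh\gamma_2=1$ and $\operatorname{Cov}(Y,X_1)\sinh\gamma_2=0$. So Assumptions 1 and 2 hold.

*Proof of Theorem 4.* All the designs can use the same $W$ on $L^2[0,1]$. By (3), $D_K=\varphi_n(t_K)$, where

$$\varphi_n(t)=\sup_x\Big|W(1_{1x}-x)-t\int_0^x\mu^{(n)}\Big| .$$

These convex functions converge pointwise to the function $\varphi_0$ of the design $\mu=\omega_1e_1$. By Lemma 3 for that design, $\varphi_0$ has a nonzero derivative at $t_2=W(e_1)/\omega_1$. Denote its sign by $-s$.

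By convexity, there is a random neighborhood of $t_2$ on which $\varphi_n$ is strictly monotone in that same direction for all large $n$. Put $v=V_2-V_\infty$, so that $v\sim\tau_n^2/\omega_1^4\to0$. Lemma 2 gives $\sup_K|t_K-t_2|\to0$ in probability. Hence, with probability tending to one, $K^*$ maximizes $s\Delta_K$.

The sequence $\Delta_K/\sqrt v$ is a Brownian motion observed at the times $(V_K-V_\infty)/v\in[0,1]$. The mesh of these times tends to zero, because $V_K-V_{K+1}\le\omega_{nK}^2/\omega_1^4$.

The variable $\Delta_K$ is uncorrelated with $W(1)$. Its covariance with $W(e_k)$ is $\omega_{nk}(V_K-V_\infty)$ for $1\le k<K$, and $-\omega_{nk}V_\infty$ for $k\ge K$. For each fixed $k$ this is $o(\sqrt v)$, uniformly in $K\ge2$. By mixing, the Brownian motion is asymptotically independent of $s$.

Consequently $\big((V_{K^*}-V_\infty)/v,\ s\Delta_{K^*}/\sqrt v\big)$ converges to the location and height of the maximum of Brownian motion on $[0,1]$. The location has the arcsine law. The height is distributed as $|N(0,1)|$, so its second moment is one. Lemma 2 supplies uniform integrability, and therefore $\mathbb E\Delta_{K^*}^2/v\to1$. ∎

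### 7.6 Proof of Theorem 5

In any extension of a linear design, $q$ and $R$ are linear polynomials, and Assumption 6 holds with $j=1$. The matrices $J_2,\dots,J_{m+1}$ are distinct, so Theorem 3 applies with $\bar K=m+1$.

The vector $\Delta=(\Delta_2,\dots,\Delta_m)$ has a density, and $\Delta_{m+1}=0$. By Lemma 1(c), $(\hat K,\hat\Delta)$ converges in distribution to $(K^*,\Delta)$. It therefore suffices to construct an extension with $\mathbb P\{K^*=k(\Delta)\}\ge1-\epsilon$.

Let $\xi=W(e)\sim N(0,I_m)$, and let $\xi^\perp=\xi-\omega t_\infty$ be its projection on $\omega^\perp$. Adding $c\,\omega$ to $\xi$ adds $c$ to every $t_K$. Hence $\Delta$ is a linear function of $\xi^\perp$. For a function $f$ on $[0,1]$, write $\bar f(x)=\int_0^xf$.

The plan is to let each appended covariate contribute a slope to the criterion, where the slope is a nonlinear function of one projection of $\xi^\perp$. Sums of these slopes will approximate any odd function. This resembles approximation by sigmoidal units (Cybenko, 1989), but the available units are dictated by the Kolmogorov–Smirnov statistic and need a separate argument.

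Let $\mathbb B$ be a standard Brownian bridge. Let $x^*$ be the almost surely unique maximizer of $|\mathbb B|$, and put $s^*=\operatorname{sgn}\mathbb B(x^*)$. Below, $v$ and $w$ are bounded Borel functions with $\int v=\int w=0$ and $\int w^2=1$. Put $\eta_w=\int w\,d\mathbb B\sim N(0,1)$, and let $H_n$ be the monic Hermite polynomials.

**Lemma 6.** *For every odd $n$ there are $v,w$ such that*

$$h_n(v,w):=\mathbb E[s^*\bar v(x^*)H_n(\eta_w)]\ne0 .$$

*Proof.* Suppose not. Approximating indicators by functions $\bar v$ gives $\mathbb E[1\{x^*\in A\}s^*H_n(\eta_w)]=0$ for every $w$ and every interval $A$ with closure in $(0,1)$.

For each $x\in(0,1)$, the variable $\mathbb B(x)/\sqrt{x(1-x)}$ is of the form $\eta_w$. Partition $[\delta,2\delta)$ into small intervals, use one point $x$ from each, sum, and refine the partition. Since $H_n$ is odd, dominated convergence gives

$$\mathbb E\Big[1\{\delta\le x^*<2\delta\}\,H_n\Big(\|\mathbb B\|_\infty\big/\sqrt{x^*(1-x^*)}\Big)\Big]=0 .$$

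There are constants $C,M$ such that $H_n(y)\ge1-C\,1\{y<M\}$ for all $y\ge0$. Kolmogorov's distribution satisfies $0<\mathbb P(\|\mathbb B\|_\infty<a)\le C_1e^{-c_1/a^2}$ for $a>0$. Therefore

$$\mathbb P(\delta\le x^*<2\delta)\le C\,\mathbb P\big(\|\mathbb B\|_\infty<M\sqrt{2\delta}\big)\le C_2e^{-c_2/\delta}.$$

For a lower bound, let $\chi$ be the symmetric tent of height $a$ on $[\delta,2\delta]$. Then $\int\chi'^2=4a^2/\delta$. The event $\|\mathbb B-\chi\|_\infty<a/2$ forces $\delta<x^*<2\delta$. The Cameron–Martin formula and symmetry give

$$\mathbb P(\delta\le x^*<2\delta)\ge e^{-2a^2/\delta}\,\mathbb P(\|\mathbb B\|_\infty<a/2).$$

Fix $a$ with $2a^2<c_2$ and let $\delta\to0$. The two bounds contradict each other. ∎

Take $\ell\in\omega^\perp$ with $\|w\|_\infty\sum_k|\ell_k|\le1/4$. Let $(\mathbb B,\xi)$ be jointly Gaussian with $\operatorname{Cov}(\mathbb B(x),\xi)=\bar w(x)\ell$, and define

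$$F_{\ell,v,w}(\xi)=\mathbb E[s^*\bar v(x^*)\mid\xi].$$

This is an odd function of $\ell^\top\xi=\ell^\top\xi^\perp$.

**Lemma 7.** *Finite sums of the functions $F_{\ell,v,w}$ are dense among the odd square-integrable functions of $\xi^\perp$.*

*Proof.* These sums form a vector space, because $F_{\ell,v,w}$ is linear in $v$. Let $A$ be an odd square-integrable function of $\xi^\perp$ that is orthogonal to this space.

We have $\operatorname{Cov}(\eta_w,\xi)=\ell$, and $\mathbb B-\bar w\eta_w$ is independent of $(\eta_w,\xi)$. Expanding $\mathbb E[s^*\bar v(x^*)\mid\eta_w]$ in Hermite polynomials gives

$$0=\sum_{n\ge0}\frac{h_n(v,w)}{n!}P_n(\ell),\qquad P_n(\ell):=\mathbb E[A(\xi)H_n(\eta_w)]=\frac{d^n}{dt^n}\mathbb EA(\xi+t\ell)\Big|_{t=0}.$$

The last equality follows by tilting with $\exp(t\eta_w-t^2/2)$. It shows that $P_n$ is a homogeneous polynomial of degree $n$ that does not depend on $w$.

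Replace $\ell$ by $t\ell$ with $|t|\le1$. The resulting power series vanishes, so $h_n(v,w)P_n(\ell)=0$ for every $n$. By Lemma 6, $P_n$ vanishes on $\omega^\perp$ for odd $n$. For even $n$ it vanishes because $A$ is odd.

The entire function $y\mapsto\mathbb EA(\xi+y)$ is therefore zero on $\omega^\perp$. Uniqueness of Laplace transforms gives $A=0$. ∎

*Step 1: the appended covariates.* Let $f:[0,1]\to\mathbb R^m$ be Borel, with $\int f=0$ and $\sup_x\sum_k|f_k(x)|\le1/2$. A covariate has *type $f$* if its conditional density given $S$ is $1+e^\top f(x)$. This density lies in $[1-\sqrt3/2,\,1+\sqrt3/2]$, and the marginal law is uniform. Given $S$, we draw the appended covariates independently of each other and of $(Y,T)$.

If $X_j$ has type $f$, then $1_{jx}-x=e^\top\bar f(x)+\epsilon_j(x)$. The residuals $\epsilon_j$ have conditional mean zero given $S$ and are uncorrelated across $j$. Also $\mathbb E[\mu1_{jx}]=\omega^\top\bar f(x)$. By (3),

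$$G_{jK}=\mathbb B_j^f+\bar f^\top(\xi^\perp-\omega\Delta_K).$$

Here the processes $\mathbb B_j^f=W(\epsilon_j)$ are independent of each other and of $\xi$, with covariance $x\wedge x'-xx'-\bar f(x)^\top\bar f(x')$. Define

$$\Psi_f(y)=\mathbb E\|\mathbb B^f+\bar f^\top y\|_\infty .$$

*Step 2: a type that supplies curvature.* Take $f_0=w_0\omega$ with $w_0(x)=2x-1$. Then $\Psi_{f_0}(\xi^\perp-\omega\Delta_K)=Q(\Delta_K)$, where

$$Q(y)=\mathbb E\big\|\mathbb B^{f_0}-y|\omega|^2\bar w_0\big\|_\infty .$$

The function $Q$ is even, convex, Lipschitz and unbounded.

The type $2f_0$ is also admissible. Comparing covariances shows that $\mathbb B^{f_0}$ is distributed as $\mathbb B^{2f_0}$ plus an independent nondegenerate normal multiple of $\bar w_0$. So $Q$ is a Gaussian convolution and is real analytic. If it were affine on an interval, it would be affine everywhere and hence constant. Thus $Q$ is strictly convex.

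*Step 3: types that supply slopes.* For small $\tau>0$, take

$$f_\tau=w\ell-\tau v\,\omega/|\omega|^2 .$$

We claim that, as $\tau\to0$,

$$\tau^{-1}\{\Psi_{f_\tau}(\xi^\perp-\omega\Delta_K)-\Psi_{f_\tau}(\xi^\perp)\}\to\Delta_KF_{\ell,v,w}(\xi)\quad\text{in }L^1. \tag{4}$$

Let $\zeta\sim N(0,|\omega|^{-2})$ be independent of $(\mathbb B^{f_\tau},\xi)$, and set

$$\mathbb B=\mathbb B^{f_\tau}+\tau\zeta\bar v+(\ell^\top\xi)\bar w .$$

For every $\tau$, the pair $(\mathbb B,\xi)$ has the law used to define $F_{\ell,v,w}$. The left side of (4) is the conditional expectation, given $\xi$, of

$$\tau^{-1}\big\{\|\mathbb B+\tau(\Delta_K-\zeta)\bar v\|_\infty-\|\mathbb B-\tau\zeta\bar v\|_\infty\big\}.$$

Since $x^*$ is unique, $\|\mathbb B+t\bar v\|_\infty=\|\mathbb B\|_\infty+ts^*\bar v(x^*)+o(t)$ almost surely. The laws of $\mathbb B$, $\zeta$ and $\Delta_K$ do not depend on $\tau$. The quotient therefore differs from $\Delta_Ks^*\bar v(x^*)$ by $o_p(1)$. It is bounded in absolute value by $|\Delta_K|\,\|\bar v\|_\infty$, which proves (4).

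*Step 4: assembly.* Put $F^*=-Q'(\Delta_{k(\Delta)})$. Because $k$ is even and $Q'$ is odd, $F^*$ is a bounded odd function of $\xi^\perp$.

The strictly convex function $y\mapsto Q(y)+yF^*$ is minimized at $y=\Delta_{k(\Delta)}$. The values $\Delta_2,\dots,\Delta_{m+1}$ are almost surely distinct. Hence $k(\Delta)$ is almost surely the unique minimizer of

$$K\mapsto Q(\Delta_K)-Q(0)+\Delta_KF^*. \tag{5}$$

By Lemma 7, approximate $F^*$ in $L^2$ by $F=\sum_{i=1}^IF_{\ell_i,v_i,w_i}$. Append $n$ covariates of each corresponding type $f_{i,\tau}$, and $\lfloor\tau n\rfloor$ covariates of type $f_0$.

The $m$ original covariates contribute $O_p(1)$ to $D_K$. The law of large numbers conditional on $\xi$, followed by (4), gives

$$\frac{D_K-D_{m+1}}{\tau n}\to Q(\Delta_K)-Q(0)+\Delta_KF$$

in probability, as first $n\to\infty$ and then $\tau\to0$.

Choose $F$, then $\tau$, then $n$. The left side is then arbitrarily close in probability to (5), jointly over the finitely many $K$. Its minimizer $K^*$ therefore equals $k(\Delta)$ with probability at least $1-\epsilon$. ∎

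### 7.7 Proof of Theorem 6

(a) Every selected interval covers whenever all the candidate intervals do. By Lemma 1, the probability of the latter event tends to $\mathbb P(\max_K|\Theta_K|/\sqrt{V_K}\le z)$. For a centered Gaussian vector, this probability is at least the product of the marginal probabilities (Šidák, 1967).

(b) In a linear design, $V_K=1/\sum_{k<K}\omega_k^2$. Any positive, strictly decreasing sequence $V_2,\dots,V_{m+1}$ can therefore be realized up to a common factor.

Choose designs in which $V_{K+1}/V_K\to0$ for every $K\le m$. By Lemma 2, $\operatorname{Cov}(\Theta_K,\Theta_{K'})=V_{K'}$ for $K\le K'$. So the $m$ variables $\Theta_K/\sqrt{V_K}$ converge to independent standard normals. Moreover, $(\Theta_K-\Delta_K)/\sqrt{V_K}\to0$ in probability for $K\le m$.

Let $k(\Delta)$ be the first $K\le m$ with $|\Delta_K|>z\sqrt{V_K}$, and let it be $m+1$ if there is none. This rule is even and continuous almost everywhere. Up to an event of vanishing probability, its interval covers exactly when all $m$ intervals cover. Its coverage therefore tends to $(1-\alpha)^m$. Theorem 5 transfers this coverage to $\hat K$ within any $\epsilon$, and part (a) gives the matching lower bound.

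Now keep one of these extensions and let $\bar K\to\infty$. For every $K\ge m+1$ we have $\mu_K=\mu$, so

$$(\Theta_K,V_K,D_K)=(\Theta_{m+1},V_{m+1},D_{m+1}).$$

By Lemma 1(c), the limiting coverage is the same as with $\bar K=m+1$. Since $m$ is arbitrary, the infimum is zero.

(c) Inequality (1) gives $V_*\le2\mathsf GV_2$. For the converse, take $V_K$ proportional to $m+2-K$, and let $k(\Delta)$ be the first maximizer of $|\Delta_K|$.

The law of $\Delta$ is the same in every extension. By the proof of Theorem 5, $\mathbb E\Delta_{K^*}^2$ can thus be made arbitrarily close to

$$\mathbb E\max_K\Delta_K^2=V_2\,\mathbb E\max_{0\le i<m}B(i/m)^2 .$$

As $m\to\infty$, the last expectation tends to $2\mathsf G$. ∎
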